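\documentclass[10pt, a4paper]{article}

\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\LARGE

\noindent \textbf{A Short Proof of Convergence for Incremental Estimates of Multiple Quantiles}

\normalsize

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper concerns MDUMIQE, the method of Hammer, Yazidi and Rue for estimating several quantiles of a data stream while keeping the estimates in order. Their main theorem says that, for a stationary stream, the estimates approach the true quantiles when the step parameter $\beta$ tends to zero and the number of samples $n$ satisfies $n\beta\to\infty$.

We give a short proof based on a single drift inequality. It uses no limit theorem for Markov processes, no smoothing of the step sizes and no change to the update rules. It needs no derivative of the distribution function, and it shows that every moment of the error tends to zero.
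\end{abstract}

\section{Introduction}

This paper is about the convergence of incremental quantile estimators. Such an estimator stores one number per quantile and moves it slightly up or down whenever a sample arrives. An example is the multiplicative method DUMIQE of Yazidi and Hammer \cite{YH}. Copies of it that run side by side may cross. Hammer, Yazidi and Rue (2017) \cite{HYR} prevent this by scaling each step with the gaps to the neighbouring estimates, and call the resulting method MDUMIQE.

A convergence proof for MDUMIQE has to cope with three features:
\begin{itemize}
\item[1.] The step size of an estimate depends on its neighbours, through a minimum that is not differentiable.
\item[2.] The step size vanishes when a gap closes, so the estimates might stall in the wrong place.
\item[3.] The estimates are not confined to a compact set, and must be controlled for arbitrarily large $n\beta$.
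\end{itemize}

The only earlier argument known to us is the one in \cite{HYR} (our comments refer to the arXiv version). It rests on a theorem of Norman \cite{Norman} about scalar Markov processes on a compact interval. To check the hypotheses, it replaces the minimum by a smooth function, computes moments of the increments and alters the update rules to keep the estimates away from zero. It also differentiates the mean increment, using a smooth density that is positive at the quantile. The neighbours are treated as fixed throughout. However, one estimate on its own is not a Markov process, and the possibility in item 2 is not addressed. The later estimators in \cite{HYR2} keep the order by a different mechanism. Constant step sizes have also been studied by Wei et al.\ \cite{Wei} for a single quantile with additive updates, and by Zhang et al.\ \cite{Zhang} for quantile regression. In both works the step size is independent of the estimates, so items 1 and 2 do not arise.

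Here we prove the theorem directly from two observations. On average, the smallest gap widens when it is small, and every estimate moves towards its own quantile. We express each observation by one function and show that the \emph{product} of the two functions satisfies a drift inequality. This settles the three items together.

The devices we use are standard. Drift inequalities are treated in \cite{MT}, and exponential functions were used by Hajek \cite{Hajek} to get bounds that are uniform in time. The hyperbolic cosine is a familiar potential in load balancing \cite{PTW}, and a high power is a common substitute for a maximum, see e.g.\ \cite{Chen}. Our contribution is the estimate for the gaps (Lemma \ref{lem:gap}) and the choice of the product. No result from these sources is assumed.

\section{Convergence of multiple quantile estimates}
\label{sec:conv}

Let $X_1,X_2,\ldots$ be independent copies of a variable $X$ with a continuous distribution function $F$; any variable with a density qualifies. Fix $K\ge 2$ probabilities $0<q_1<\cdots<q_K<1$. The quantile $Q(q_k)=F^{-1}(q_k)$ is understood as the unique solution of $F(x)=q_k$.

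\subsection{The MDUMIQE update}

The estimates form a vector $y$ in $S=\{y: 0<y_1<\cdots<y_K\}$. For $j=1,\ldots,K-1$ and $k=1,\ldots,K$, define the relative gaps $G_j$ and the step factors $H_k$ by
\begin{align*}
D_j=(1-q_{j+1})y_{j+1}+q_jy_j,\qquad G_j=\frac{y_{j+1}-y_j}{D_j},\qquad H_k=\min\{G_{k-1},G_k\},
\end{align*}
with $G_0=G_K=\infty$. A sample $x$ changes $y$ into $y'$, where
\begin{align}
\label{eq:update}
y_k'=y_k\bigl(1+\beta H_k\,(q_k-\mathbf{1}\{x\le y_k\})\bigr),\qquad k=1,\ldots,K.
\end{align}
These are the rules (7) to (9) of \cite{HYR} written in one line. They take the estimates $y_k=\widehat{Q_n}(q_k)$ and the sample $x=X_n$ to $y_k'=\widehat{Q_{n+1}}(q_k)$.

Put $B=1/\min\{q_1,1-q_K\}$. Then $y_j,y_{j+1}\le BD_j$, so $G_j\le B$. Since $H_j,H_{j+1}\le G_j$, we get
\begin{align}
\label{eq:steps}
|y_k'-y_k|\le\beta B\,y_k,\qquad
\bigl|(y_{j+1}'-y_j')-(y_{j+1}-y_j)\bigr|\le 2\beta B\,|y_{j+1}-y_j|.
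\end{align}
From now on $0<\beta<1/(2B)$, so that $y'\in S$ whenever $y\in S$.

The following is Theorem 1 of \cite{HYR}, with the mode of convergence made explicit.

\begin{theorem}
\label{thm:main}
Assume that all the quantiles $Q(q_k)$ are positive, and fix starting values $0<\widehat{Q_1}(q_1)<\cdots<\widehat{Q_1}(q_K)$. Then, for every $s\ge1$, the estimates produced by \eqref{eq:update} satisfy
\begin{align*}
\lim_{n\beta\to\infty,\ \beta\to0}E\left|\widehat{Q_n}(q_k)-Q(q_k)\right|^s=0,\qquad k=1,\ldots,K.
\end{align*}
In particular, they converge to the true quantiles in mean square and in probability.
\end{theorem}

\noindent Appendix \ref{app:main} contains the whole proof. Three remarks complete this section.\\[1mm]
\textit{Remark 1}: The order of the starting values is implicit in \cite{HYR}, and it is necessary. Suppose that $y$ is positive but not strictly increasing, and let $G_j\le0$ be the smallest relative gap. Then $H_j=H_{j+1}=G_j$, so \eqref{eq:steps} still holds for this $j$ and all $k$. Hence $y'$ is positive and $y_{j+1}'\le y_j'$. The estimates are thus never strictly increasing and cannot approach the true quantiles.\\[1mm]
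\textit{Remark 2}: DUMIQE is the rule \eqref{eq:update} with $H_k=1$. Its convergence follows from the same proof with $W=1$, and Lemma \ref{lem:gap} is then not needed.\\[1mm]
\textit{Remark 3}: The appendix of \cite{HYR} also asserts that the limiting bias and variance are $O(\beta)$. This is not part of the theorem, but it follows from the same drift argument when the density is smooth and positive at the quantiles. We show this in Appendix \ref{app:rates}.

\section{Closing remarks}

We have derived the convergence of MDUMIQE from one drift inequality for the unmodified update rules. The minimum in the step size, which has to be smoothed before Norman's theorem is applied, is helpful here. It gives the two estimates around the smallest gap the same step factor, and the inequality $q_j<q_{j+1}$ then pushes them apart.

Like the original theorem, our result is for stationary streams and small $\beta$. A natural next question is whether the same product of functions bounds the tracking error when the distribution changes slowly.

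\clearpage

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We begin with some notation for relative changes. Say that a function $Z>0$ on $S$ \emph{has a rate} if
\begin{align*}
Z(y')/Z(y)=1+\beta\,a(y,x)+O(\beta^2)\qquad\text{as }\beta\to0,
\end{align*}
uniformly in $y$ and $x$, where $a$ is bounded and does not depend on $\beta$. The rate is the bounded function $\rho(Z)=E\,a(y,X)$ on $S$. For a fixed $y$ and the random sample $X$, we then have
\begin{align}
\label{eq:mean}
E\,Z(y')=Z(y)\bigl(1+\beta\rho(Z)+O(\beta^2)\bigr).
\end{align}
Positive constants have rate $0$. Products, real powers and sums of functions with rates also have rates, because the ratios $Z(y')/Z(y)$ are multiplied, raised to a power and averaged, respectively:
\begin{align}
\label{eq:rules}
\rho(Z_1Z_2)=\rho(Z_1)+\rho(Z_2),\qquad \rho(Z^t)=t\rho(Z),\qquad
\rho(Z_1+Z_2)=\frac{Z_1\rho(Z_1)+Z_2\rho(Z_2)}{Z_1+Z_2}.
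\end{align}
The update \eqref{eq:update} is linear in $\beta$, so $y_k$ and $y_{j+1}-y_j$ have rates by \eqref{eq:steps}. Hence so do $D_j$ and $G_j$. In particular,
\begin{align*}
\rho(y_k)=H_km_k,\qquad\text{where } m_k=q_k-F(y_k)\in[-1,1].
\end{align*}

The following lemma says that the gaps resist closing. Write $G=\min_jG_j$, and note that $H_k\ge G$ for every $k$.

\begin{lemma}
\label{lem:gap}
There are $\delta,p>0$ such that $W=\sum_{j=1}^{K-1}G_j^{-p}$ satisfies $\rho(W)\le-2$ wherever $G\le\delta$.
\end{lemma}

\begin{proof}
Let $b_j=1-q_{j+1}+q_j\in(0,1)$ and $\kappa_j=b_jy_jy_{j+1}/D_j^2$. Subtracting the rate of $D_j$ from that of $y_{j+1}-y_j$ gives
\begin{align}
\notag
\rho(G_j)&=\frac{y_{j+1}\rho(y_{j+1})-y_j\rho(y_j)}{y_{j+1}-y_j}
-\frac{(1-q_{j+1})y_{j+1}\rho(y_{j+1})+q_jy_j\rho(y_j)}{D_j}\\
\label{eq:gaprate}
&=\kappa_j\left(\frac{H_{j+1}}{G_j}\,m_{j+1}-\frac{H_j}{G_j}\,m_j\right).
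\end{align}
Put $d=\frac14\min_j(q_{j+1}-q_j)$. From $D_j\le b_jy_{j+1}$ we get $y_j/y_{j+1}\ge1-G_j$ and $\kappa_j\ge(1-G_j)/b_j$. The function $t\mapsto F(e^t)$ is continuous, monotone and bounded, and therefore uniformly continuous. So we can choose $\delta>0$ such that $G_j\le2\delta$ implies $\kappa_j\ge1$ and $F(y_{j+1})-F(y_j)\le d$. The latter gives $m_{j+1}-m_j\ge3d$.

Suppose that $G\le\delta$, and call $j$ \emph{tight} if $G\ge(1-d)G_j$. For a tight $j$ we have $G_j\le2\delta$, and both $H_j/G_j$ and $H_{j+1}/G_j$ lie in $[1-d,1]$. Thus \eqref{eq:gaprate} gives
\begin{align*}
\rho(G_j)\ge\kappa_j(m_{j+1}-m_j-2d)\ge d.
\end{align*}
For any other $j$, the weight $G_j^{-p}/W$ is at most $(G/G_j)^p\le(1-d)^p$. The weights sum to one, so with $A=\max_j\sup_S|\rho(G_j)|$ we obtain from \eqref{eq:rules}
\begin{align*}
\rho(W)=-p\sum_j\frac{G_j^{-p}}{W}\,\rho(G_j)\le-p\bigl(d-K(A+d)(1-d)^p\bigr).
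\end{align*}
This is at most $-2$ when $p$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\delta$, $p$ and $W$ from the lemma, and let $R=\sup_S|\rho(W)|$. Fix $k$ and $\varepsilon>0$, and write $z=\log(y_k/Q(q_k))$. Since $F$ is monotone and the quantile is unique, $m_k$ and $z$ have opposite signs, and there is an $\eta>0$ such that $|m_k|\ge\eta$ whenever $|z|\ge\varepsilon$. For $r>0$ define
\begin{align*}
U=W\cosh(rz).
\end{align*}
The functions $e^{\pm rz}$ are constant multiples of $y_k^{\pm r}$. By \eqref{eq:rules}, $U$ therefore has the rate
\begin{align*}
\rho(U)=\rho(W)-rH_k|m_k|\tanh(r|z|).
\end{align*}
Let $r\ge s$ be so large that $r\delta\eta\tanh(r\varepsilon)\ge R+2$. There are three cases.
\begin{itemize}
\item If $G\le\delta$, then $\rho(U)\le\rho(W)\le-2$ by the lemma.
\item If $G>\delta$ and $|z|\ge\varepsilon$, then $H_k>\delta$, and $\rho(U)\le-2$ by the choice of $r$.
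\item If $G>\delta$ and $|z|<\varepsilon$, then $\rho(U)\le R$ and $U\le K\delta^{-p}e^{r\varepsilon}$.
\end{itemize}
In all cases $U\rho(U)\le-2U+Ce^{r\varepsilon}$, where $C=(R+2)K\delta^{-p}$ does not depend on $r$. When $\beta$ is small enough, depending on $r$, the term $O(\beta^2)$ in \eqref{eq:mean} is at most $\beta$. This gives the drift inequality
\begin{align*}
E\,U(y')\le(1-\beta)\,U(y)+\beta Ce^{r\varepsilon}\qquad\text{for all }y\in S.
\end{align*}
Let $U_n$ and $z_n$ be the values of $U$ and $z$ at time $n$. As $X_n$ is independent of the estimates at time $n$, we may iterate the inequality:
\begin{align}
\label{eq:bound}
E\,U_n\le(1-\beta)^{n-1}U_1+Ce^{r\varepsilon}.
\end{align}
The first term vanishes as $\beta\to0$ and $n\beta\to\infty$. Since $W\ge B^{-p}$, we have $e^{r|z|}\le2B^pU$, and Jensen's inequality yields
\begin{align*}
\limsup_{n\beta\to\infty,\ \beta\to0}E\,e^{s|z_n|}\le(2B^pC)^{s/r}e^{s\varepsilon}.
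\end{align*}
Letting $r\to\infty$ and then $\varepsilon\to0$ shows that $E\,e^{s|z_n|}\to1$. The theorem follows, because
\[
\left|y_k/Q(q_k)-1\right|^s\le\bigl(e^{|z|}-1\bigr)^s\le e^{s|z|}-1.\qedhere
\]
\end{proof}

\section{Bias and variance}
\label{app:rates}

This appendix supports Remark 3 and is not used in the proof of Theorem \ref{thm:main}.

\begin{theorem}
In the setting of Theorem \ref{thm:main}, suppose that $X$ has a density $f$ that is positive and Lipschitz near each $Q(q_k)$. Then there is a $c>0$ such that, uniformly in $n$ and in all sufficiently small $\beta$,
\begin{align*}
E\left(\widehat{Q_n}(q_k)-Q(q_k)\right)^2+\left|E\,\widehat{Q_n}(q_k)-Q(q_k)\right|=O\bigl(\beta+e^{-cn\beta}\bigr),\qquad k=1,\ldots,K.
\end{align*}
\end{theorem}

\begin{proof}
We keep the notation of Appendix \ref{app:main}. As $f(Q(q_k))>0$ and $F$ is monotone, $|m_k|\ge\mu\tanh|z|$ for some $\mu>0$. Hence $V=\cosh(2z)$ satisfies
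\begin{align*}
V\rho(V)=-2H_k|m_k|\sinh(2|z|)\le-2\mu H_k(V-1).
\end{align*}
Let $Z=W+\lambda$, where $\lambda=RK\delta^{-p}/(\mu\delta)$, and let $\Phi=ZV-Z$. Applying \eqref{eq:mean} to $ZV$ and to $Z$ gives
\begin{align*}
E\,\Phi(y')\le\bigl(1+\beta(\rho(Z)-2\mu H_k)\bigr)\Phi(y)+O(\beta^2)\,ZV.
\end{align*}
Here $\rho(Z)=W\rho(W)/(W+\lambda)$. If $G\le\delta$, this is at most $-2/(1+\lambda B^p)$. If $G>\delta$, it is at most $\mu\delta$, while $H_k>\delta$. Thus $\rho(Z)-2\mu H_k\le-c$ on $S$ for some $c>0$. For a fixed admissible $r\ge2$ we have $ZV\le(1+\lambda B^p)U$, whose expectation stays bounded by \eqref{eq:bound}. Therefore $E\,\Phi_{n+1}\le(1-c\beta)E\,\Phi_n+O(\beta^2)$, and so $E\,\Phi_n=O(\beta+e^{-cn\beta})$. This bounds the mean square error, since
\begin{align*}
\Phi=2Z\sinh^2z\ge\tfrac12B^{-p}\bigl(y_k/Q(q_k)-1\bigr)^2.
\end{align*}

For the bias, let $y^*\in S$ be the vector of true quantiles and put $\gamma=y_k^*H_k(y^*)f(y_k^*)>0$. Then
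\begin{align*}
y_kH_km_k=-\gamma(y_k-y_k^*)+O\bigl(\|y-y^*\|^2\bigr)\qquad\text{on }S.
\end{align*}
Near $y^*$ this holds because $H_k$ and $f$ are Lipschitz there, and elsewhere because $|y_kH_km_k|\le By_k$. The mean increment of $y_k$ is $\beta y_kH_km_k$. By the mean square bounds for all $K$ estimates, the bias $u_n=E\,\widehat{Q_n}(q_k)-Q(q_k)$ therefore satisfies
\begin{align*}
u_{n+1}=(1-\gamma\beta)u_n+O\bigl(\beta^2+\beta e^{-cn\beta}\bigr).
\end{align*}
Decreasing $c$ so that $c\le\gamma/2$ and summing the geometric series gives $u_n=O(\beta+e^{-cn\beta})$.
\end{proof}

\end{document}
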